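\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\calCN}{\mathcal{CN}}
\newcommand{\EX}{\mathit{EX}}
\newcommand{\MRS}{\mathit{MRS}}

\title{A Short Proof of the Shahaf--Shapiro--Talmon Theorem on Just Currency Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a currency network with joint egalitarian minting, each agent creates one coin per time step, in one of the communities it belongs to. Shahaf, Shapiro and Talmon showed that two finite communities of myopic agents reach distributive justice and a 1:1 exchange rate in the limit, provided that their overlap is large enough for the limiting ratio between the total values of their currencies. We give a short, self-contained proof. The overlap condition says that a linear measure of imbalance is pushed towards zero, up to a small error, and expanding its square shows that it grows sublinearly. As in the original proof, exchange rates are computed from the current numbers of coins, and the 1:1 conclusion takes the limiting ratio to be positive and finite. Examples show that neither convention can be dropped.
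\end{abstract}

\section{Introduction}

Whoever creates money is the first to benefit from it. Shahaf, Shapiro and Talmon~\cite{sst} proposed to share this benefit equally. In their model, communities run separate currencies, an agent may belong to several of them, and every agent mints a single coin at each step. Equal numbers of coins need not have equal value, however, so such a network need not be just.

The main theorem of~\cite{sst} concerns two finite communities. It states that the two coins become equally valuable, and that every agent is granted an equal share in the limit, under the following conditions:
\begin{enumerate}
\item Each agent mints the most valuable coin available to it.
\item Trade reaches equilibrium infinitely often, and the equilibrium value of each currency is divided among the coins currently in circulation.
\item The ratio between the values of the two currencies tends to a positive real number $\mu$, which lies in an interval determined by the overlap of the communities.
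\end{enumerate}

We prove this theorem by following one number, the imbalance $d_t=x_t-\mu y_t$, where $x_t$ and $y_t$ count the coins of the two currencies. The proof has two ingredients:
\begin{itemize}
\item \textbf{A sign:} The two bounds on $\mu$ say exactly that $d_t$ does not rise when the first coin is the cheaper one, and does not fall when it is the dearer one.
\item \textbf{A square:} Consequently $d_t^2$ gains at most $o(t)$ in step $t$, and so $d_t=o(t)$.
\end{itemize}
Both conclusions then follow by substitution.

\subsection{Organization}

Sections~\ref{sec:community} and~\ref{sec:network} recall the model of~\cite{sst}. Section~\ref{sec:justice} contains the theorem and its proof, followed by two examples that explain the conventions in the statement. Section~\ref{sec:outlook} adds a by-product for more than two communities, which the main proof does not use.

\subsection{Related Work}

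The only earlier proof that we know is the one in~\cite{sst}; an extended abstract appeared as~\cite{sst2}. That proof counts the number $a_t$ of steps in which the first coin is preferred, and expresses $x_t/y_t$ asymptotically through $a_t/t$. It then solves for a target frequency, argues that $a_t/t$ moves towards the target and converges to it, and translates the result back into exchange rates. As the relations involved are only asymptotic, a fully detailed version must treat a neighbourhood of the target separately. It must also handle arbitrary tie-breaking, and disjoint communities, for which the target is not unique. The proof below needs no frequency and no target, and has none of these special cases. We keep from~\cite{sst} the insight that shared members dilute the dearer coin, as well as the bookkeeping in Observation~\ref{ob:grant}.

Expanding a square and discarding a cross term of known sign is a classical device. It underlies Blackwell's approachability theorem~\cite{blackwell} and Novikoff's analysis of the perceptron~\cite{novikoff}. Our contribution is the choice of a quantity to which it applies here. Myopic minting also resembles the greedy rule for the chairman assignment problem~\cite{tijdeman,coppersmith,cjo}. The comparison of greedy choices with a fixed fractional assignment, used in Section~\ref{sec:outlook}, is familiar from load balancing; see, e.g.,~\cite{cjs}. We use no result of these papers.

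\section{A Single Community}\label{sec:community}

We begin with the accounts of one currency.

\begin{definition}[Community History]
A \emph{currency community} $(V,C,h)$ consists of finite sets of agents $V$ and coins $C$, and a map $h:C\to V$ giving the holder of each coin. A \emph{history} is a sequence $(V_t,C_t,h_t)_{t\ge0}$ of communities with $V_t\subseteq V_{t+1}$ and $C_t\subseteq C_{t+1}$.
\end{definition}

\begin{definition}[Accounts]
The \emph{balance} $b_t(v)$ counts the coins that $v$ holds at time $t$. Of these, the \emph{income} $m_t(v)$ counts the newly minted ones, those in $C_t\setminus C_{t-1}$, and the \emph{revenue} $rev_t(v)$ counts those that another agent held at time $t-1$. The \emph{expenses} $exp_t(v)$ count the coins that $v$ held at time $t-1$ and no longer holds. The \emph{grant} of $v$ is its balance net of trade:
$$g_t(v):=b_t(v)-\sum_{s=1}^t\big(rev_s(v)-exp_s(v)\big)\ .$$
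\end{definition}

\begin{observation}\label{ob:grant}
We have $g_t(v)=b_0(v)+\sum_{s=1}^t m_s(v)$, and hence $0\le g_t(v)\le|C_t|$.
\end{observation}

\begin{proof}
In step $s$, agent $v$ gains $m_s(v)+rev_s(v)$ coins and loses $exp_s(v)$. Summing over $s$ gives the identity. The terms on its right count disjoint subsets of $C_t$.
\end{proof}

\section{Networks of Communities}\label{sec:network}

Next, we let several communities run side by side.

\begin{definition}[Network History]
A \emph{currency network history} $(\calCN_t)_{t\ge0}$ consists of $k$ community histories $(V^i_t,C^i_t,h^i_t)_{t\ge0}$, no two of which share a coin. We write $V^i=\bigcup_tV^i_t$ and $V=\bigcup_iV^i$, and mark the accounts in currency $i$ by a superscript $i$.
\end{definition}

Throughout, $V$ is finite and each currency eventually has a coin, as the ratios in the theorem of~\cite{sst} presuppose.

\subsection{Exchange Rates}

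Agents have convex, continuous and monotone preferences over the fractions of the currencies that they own. A configuration is in \emph{equilibrium} if there are prices for the currencies at which no agent wishes to trade. The \emph{marginal rate of substitution} $\MRS_{ij}>0$ is then the price of the whole of currency $i$ divided by that of the whole of currency $j$.

\begin{definition}[Efficiency and Preference-Based Rates]
A history is \emph{efficient} if it is in equilibrium infinitely often. For all large $t$, we then let $\MRS_{ij}(\calCN_t)$ be the rate at the latest equilibrium. The \emph{preference-based} value of an $i$-coin, measured in $j$-coins, is
\begin{equation}\label{eq:ex}
\EX_{ij}(\calCN_t)=\MRS_{ij}(\calCN_t)\cdot\frac{|C^j_t|}{|C^i_t|}\ .
\end{equation}
\end{definition}

The proof in~\cite{sst} uses Equation~\eqref{eq:ex} at all large times, and so do we. The text preceding that proof can also be read as freezing $\EX$ itself between equilibria. Remark~\ref{rem:delay} and Example~\ref{ex:frozen} deal with that reading.

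\subsection{Asymptotic Justice}

Justice compares the value granted to an agent with the value of all coins.

\begin{definition}[Asymptotic Justice]
A network history is \emph{asymptotically just} if every $v\in V$ satisfies
\begin{equation}\label{eq:just}
\lim_t\frac{\sum_i g^i_t(v)\cdot\EX_{ij}(\calCN_t)}{\sum_i|C^i_t|\cdot\EX_{ij}(\calCN_t)}=\frac1{|V|}\ .
\end{equation}
\end{definition}

The quotient does not depend on $j$, because $\EX_{il}=\EX_{ij}\EX_{jl}$.

\section{Justice via Myopic Minting}\label{sec:justice}

\subsection{The Minting Regime}

It remains to say how coins are created.

\begin{definition}[Joint Egalitarian Minting, Myopic Agents]
A history employs \emph{joint egalitarian minting} if $\sum_i m^i_t(v)=1$ for all $t>0$ and $v\in\bigcup_iV^i_t$. The agents are \emph{myopic} if, in the step from $t$ to $t+1$, each of them mints a coin of greatest value under $\EX(\calCN_t)$ among the currencies of its own communities. Ties may be resolved in any way.
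\end{definition}

\subsection{The Theorem and Its Proof}

We can now state the result of Shahaf, Shapiro and Talmon.

\begin{theorem}[{\cite[Theorem 1]{sst}}]\label{thm:main}
Consider an efficient history of two communities with finitely many agents, fixed preferences, preference-based rates~\eqref{eq:ex}, and joint egalitarian minting by myopic agents. Suppose that $\mu=\lim_t\MRS_{12}(\calCN_t)$ exists and that
\begin{equation}\label{eq:overlap}
\frac{|V^1\setminus V^2|}{|V^2|}\le\mu\le\frac{|V^1|}{|V^2\setminus V^1|}\ ,
\end{equation}
where the upper bound is $\infty$ if $V^2\subseteq V^1$. Then the history is asymptotically just. Moreover, $\lim_t\EX_{12}(\calCN_t)=1$ whenever $0<\mu<\infty$.
\end{theorem}

The restriction $0<\mu<\infty$ is implicit in the original proof, which cancels $\mu$ against $1/\mu$. We do not need it for justice, and Example~\ref{ex:zero} shows that the 1:1 conclusion is false without it.

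\begin{proof}
Swapping the communities if necessary, assume $\mu<\infty$. Write $n=|V|$, $x_t=|C^1_t|$, $y_t=|C^2_t|$, $\mu_t=\MRS_{12}(\calCN_t)$ and $E_t=\EX_{12}(\calCN_t)=\mu_ty_t/x_t$. We consider only times late enough that the rates are defined and the memberships are final. Each agent then mints one coin per step, so, using Observation~\ref{ob:grant},
$$x_t+y_t=nt+O(1)\qquad\text{and}\qquad g^1_t(v)+g^2_t(v)=t+O(1)\ .$$

Let $d_t=x_t-\mu y_t$. Its increments $\Delta_t=d_{t+1}-d_t$ are bounded. By myopia and~\eqref{eq:overlap}:
\begin{itemize}
\item If $x_t>\mu_ty_t$, then all of $V^2$ mint coin $2$, so $\Delta_t=|V^1\setminus V^2|-\mu|V^2|\le0$.
\item If $x_t<\mu_ty_t$, then all of $V^1$ mint coin $1$, so $\Delta_t=|V^1|-\mu|V^2\setminus V^1|\ge0$.
\end{itemize}
Thus $(x_t-\mu_ty_t)\Delta_t\le0$ always holds, and therefore
\begin{equation}\label{eq:square}
d_{t+1}^2-d_t^2=2d_t\Delta_t+\Delta_t^2\le2(\mu_t-\mu)y_t\Delta_t+\Delta_t^2=o(t)\ .
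\end{equation}
Summing gives $d_t^2=o(t^2)$. Hence $d_t=o(t)$, and
\begin{equation}\label{eq:small}
(E_t-1)x_t=(\mu_t-\mu)y_t-d_t=o(t)\ .
\end{equation}
Since $0\le g^1_t(v)\le x_t$, also $(E_t-1)g^1_t(v)=o(t)$. The quotient in~\eqref{eq:just} is therefore
$$\frac{E_t\,g^1_t(v)+g^2_t(v)}{E_t\,x_t+y_t}=\frac{t+o(t)}{nt+o(t)}\longrightarrow\frac1n\ .$$
Finally, $(1+\mu)x_t=\mu(x_t+y_t)+d_t=\mu nt+o(t)$. So if $\mu>0$, dividing~\eqref{eq:small} by $x_t$ gives $E_t\to1$.
\end{proof}

\begin{remark}[Timing]\label{rem:delay}
The exact moment at which rates are read is immaterial. Let $0<\mu<\infty$, and suppose that the step from $t$ to $t+1$ is guided by the rate $E_s=\mu_sy_s/x_s$ of some time $s=t+o(t)$. Then $(x_s-\mu_sy_s)\Delta_t\le0$. Also $x_s-\mu_sy_s=d_t+o(t)$, since at most $n$ coins are minted per step. So again $d_{t+1}^2-d_t^2\le o(t)$, and $E_t\to1$ follows as before. Hence $E_s\to1$ too, and~\eqref{eq:just} holds with either rate. This covers the indexing $s=t+1$, which also appears in~\cite{sst}. It also covers coin rates that are frozen between the equilibrium times $t_1<t_2<\cdots$, provided that $t_{j+1}/t_j\to1$.
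\end{remark}

\subsection{Examples}

The following examples show that the two conventions are needed for the theorem to be true. In both, $V^1=V^2=\{u,v\}$, so~\eqref{eq:overlap} holds for every $\mu$. We write $\beta_1,\beta_2$ for the fractions of the two currencies that an agent owns.

\begin{example}[Coin rates frozen for too long]\label{ex:frozen}
Give both agents the utility $\beta_1\beta_2$, start from $(x_0,y_0)=(2,4)$, and suppose that $\EX$ is updated only at equilibria. Whenever $x_t/y_t\in\{\frac12,2\}$, let each agent hold half of each currency. This is an equilibrium with $\MRS_{12}=1$. At all other times, let $v$ hold only its newly minted coin. This is not an equilibrium, since both agents gain if $v$ trades half of that holding for a small enough fraction of the other currency. Under myopic minting, the volumes at successive equilibria are
$$(2,4),\ (8,4),\ (8,16),\ (32,16),\ \ldots$$
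The history is efficient and $\mu=1$, yet the frozen rate alternates between $2$ and $\frac12$.
\end{example}

\begin{example}[A currency of vanishing value]\label{ex:zero}
Give $u$ the utility $\beta_1\beta_2$ and $v$ the utility $\beta_2$, and start from $(x_0,y_0)=(2,2)$. At every time, let $u$ hold both coins of currency $1$ and a single coin of currency $2$ (for $t>0$, the one it has just minted), and let $v$ hold the rest. This is an equilibrium at the price ratio $\mu_t=1/y_t$. Hence $E_t=\frac12$, and both agents do keep minting coin $2$. Here $\mu=0$ and $E_t\not\to1$. Swapping the currencies gives an example with $\mu=\infty$.
\end{example}

\section{Outlook}\label{sec:outlook}

The dynamics behind Theorem~\ref{thm:main} reduce to the single inequality~\eqref{eq:square}. Networks with more than two communities are left for future work in~\cite{sst}, and we close by noting that the same computation gives a sufficient condition for them.

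\subsection{More Communities}

The condition asks that the agents could divide their minting so as to match the limiting values of the currencies.

\begin{theorem}\label{thm:many}
Consider an efficient history of $k$ communities with finitely many agents, rates~\eqref{eq:ex}, and joint egalitarian minting by myopic agents. Suppose that each $v\in V$ has a probability vector $(p_{vi})_i$, supported on its own communities, such that the numbers $w_i=\sum_vp_{vi}$ are positive and $\MRS_{ij}(\calCN_t)\to w_i/w_j$ for all $i,j$. Then all coin exchange rates tend to $1$, and the history is asymptotically just.
\end{theorem}

\begin{proof}
For large $t$, the numbers $\Delta^i_t=|C^i_{t+1}|-|C^i_t|-w_i$ are bounded and sum to zero. Put
$$z^i_t=\MRS_{1i}(\calCN_t)\,|C^i_t|/w_1=|C^i_t|/w_i+o(t)\ .$$
As $\EX_{ij}(\calCN_t)=z^j_t/z^i_t$, agent $v$ mints an available coin with the least $z^i_t$, and this least value is at most $\sum_ip_{vi}z^i_t$. Summing over $v$ gives $\sum_iz^i_t\Delta^i_t\le0$. Hence $\Phi_t=\sum_i(|C^i_t|-tw_i)^2/w_i$ satisfies
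$$\Phi_{t+1}-\Phi_t=2\sum_i\Big(\frac{|C^i_t|}{w_i}-t\Big)\Delta^i_t+O(1)=2\sum_iz^i_t\Delta^i_t+o(t)\le o(t)\ .$$
Thus $\Phi_t=o(t^2)$, so $z^i_t=t+o(t)$ for every $i$, and all rates tend to $1$. By Observation~\ref{ob:grant}, the quotient in~\eqref{eq:just} is then $(t+o(t))/(|V|t+o(t))$.
\end{proof}

Both theorems assume that the marginal rates of substitution converge. Which preferences and patterns of trade ensure this is a question that we have not addressed.

\end{document}
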